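# The Exact Detection Boundary for Latent Mediation in High-Dimensional Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent mediation models describe the paths from many exposures to many outcomes through a few hidden variables. How strong must these paths be before the data can reveal them, and does joint maximum likelihood find them whenever this is possible? We answer both questions for the linear-Gaussian LaMe model with unrestricted covariances and a fixed number of exactly recoverable mediators. The numbers of exposures, manifest variables and outcomes grow in proportion to the sample size $N$. The manifest variables, and the exposures and outcomes together, each number a fixed fraction of $N$ below one. The answer depends on one explicit eigenvalue $\lambda$. The hypothesis of no natural indirect effect can be tested consistently, uniformly over the covariances, if and only if $\lambda\ge1$. For $\lambda<1$, we obtain the limiting minimax power in closed form, provided that the null allows at least twice as many latent variables as the alternative. In worst-case standardized squared error, the indirect effect can be estimated better than by zero if $\lambda>1$, and cannot if $\lambda<1$. The lower bounds apply to all procedures. With one latent mediator, unpenalized joint maximum likelihood needs a strictly stronger signal than this boundary requires, unless the two path strengths are in one particular ratio.

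**Keywords:** canonical correlation; composite null; latent mediators; minimax power; phase transition

## 1. Introduction

Epidemiological studies now record many exposures, molecular measurements and outcomes on the same participants. A natural hope is that a few latent processes carry the effects of the exposures. The LaMe framework of Poux-Médard et al. (2026) formalizes this without requiring independent measurement noise. It identifies the natural effects when the latent mediators are exactly recoverable from the measurements, and it estimates the whole system by maximum likelihood.

Identification does not say what a sample can reveal. When dimensions are comparable to the sample size, chance alone produces large correlations between blocks of variables. The absence of mediation is also a composite hypothesis, since some latent variables may respond strongly to the exposures while others strongly predict the outcomes. It is therefore unclear when mediation can be established at all, and whether joint likelihood is the best way to combine the evidence.

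This article makes three contributions. They concern the Gaussian model with fixed latent dimension and the proportional growth specified in Section 3.1.

First, we solve the minimax testing problem asymptotically. Let $A$ be the covariance of the standardized mediators that is explained by the exposures, and $B$ the additional covariance explained by the outcomes. After removing the latent directions unconnected to mediation, put
$$
\lambda=\lambda_{\max}(\kappa_x\,A\otimes A+\kappa_y\,B\otimes B),
$$
where $\kappa_x$ and $\kappa_y$ depend only on the dimension ratios. Mediation is consistently detectable exactly when $\lambda\ge1$. Below this boundary, we find the exact limiting power when the null allows at least twice the latent dimension (Theorem 1).

Second, the same boundary governs estimation. Some estimator of the indirect effect improves uniformly on zero when $\lambda>1$, and none does when $\lambda<1$ (Theorem 2).

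Third, joint likelihood does not reach the boundary in general. With one outcome and proportionally many exposures, every fixed nonzero indirect effect is detectable, yet the fitted LaMe scores can be asymptotically orthogonal to the true mediators (Corollaries 1 and 2).

## 2. Background

Let $X\in\mathbb R^{N\times I}$, $M\in\mathbb R^{N\times J}$ and $Y\in\mathbb R^{N\times L}$ contain the exposures, manifest variables and outcomes. The rows of $[X,M,Y]$ are independent centered Gaussian vectors with a common positive definite covariance. Population moments refer to one row. We write $\mathrm{Id}$ for an identity matrix, $\|\cdot\|$ for the operator norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius product and norm.

### 2.1 Latent mediators

**Structural equations.** The LaMe model has $K$ latent mediators $S$, with
$$
S=X\beta^{(xs)}+\varepsilon_s,\qquad M=S\beta^{(sm)}+\varepsilon_m,\qquad Y=X\beta^{(xy)}+S\beta^{(sy)}+\varepsilon_y .
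$$
The exposures and the three noises are independent, and their covariances are unrestricted. Exact recoverability, which we assume throughout, means that $S$ is a linear function of $M$. The resulting observed laws are those for which $\operatorname{rank}\operatorname{Cov}(M,[X,Y])\le K$.

**Natural effects.** The natural indirect effect is the matrix $\mathrm{NIE}=\beta^{(xs)}\beta^{(sy)}$. It equals the product of the population regression coefficients of $M$ on $X$ and of $Y$ on $M$ given $X$. Its causal interpretation requires sequential ignorability.

### 2.2 Stepwise and joint approaches

Stepwise approaches construct scores from part of the data, such as the canonical variates of $M$ and $X$. Joint approaches maximize the full likelihood (Derkach et al., 2019; Poux-Médard et al., 2026). For unpenalized LaMe, this is a reduced-rank regression of $M$ on $[X,Y]$. When $I+J+L<N$, the fitted scores therefore span the leading $K$ sample canonical variates of $M$ against $[X,Y]$ (Anderson, 1951).

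Lin et al. (2023) test the composite null with high-dimensional mediators. Lahiry et al. (2026) study inference in high-dimensional linear mediation models, and Nguyen et al. (2026) estimate indirect effects with multivariate exposures and outcomes. To our knowledge, an exact detection boundary for latent mediation has not been obtained.

### 2.3 High-dimensional thresholds

Sample canonical correlations and variates undergo a phase transition (Bao et al., 2019; Bykhovskaya and Gorin, 2023). Johnstone and Onatski (2020) find the power envelope for one spike among tests based on the sample canonical correlations. Du et al. (2026) show that a lower threshold is attainable, and optimal, when both covariances are known to be the identity. Yang et al. (2026) obtain a threshold given by a largest eigenvalue in multi-view spiked Wigner models. Our problem differs in having unknown covariances, an unknown direct effect, and a null that contains arbitrarily strong latent structure.

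Several ideas below are borrowed. Our covariance priors are those of Kiefer and Schwartz (1965), and truncating a second moment follows Perry et al. (2018). Matching that moment with cycle statistics is the method of Janson (1995), used for spiked matrices by Banerjee and Ma (2018). The effect of finite-rank perturbations on mixed traces was studied by Shlyakhtenko (2018).

## 3. Methods

We first define the eigenvalue $\lambda$. We then construct a family of statistics and a family of least favorable systems, and show that the two match. Supporting proofs and the published results that we use are in the Web Appendices at the end.

### 3.1 Assumptions

#### 3.1.1 Proportional growth

The latent dimension is fixed. As $N\to\infty$,
$$
I/N\to c_1>0,\qquad L/N\to c_2>0,\qquad c_3:=1-c_1-c_2>0,\qquad J/N\to\gamma\in(0,1).
$$
In definitions of statistics and priors, these symbols denote the exact ratios at size $N$. Put
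$$
\bar\gamma=1-\gamma,\qquad h=\frac{\bar\gamma}{\gamma},\qquad \kappa_x=h\,\frac{1-c_1}{c_1},\qquad \kappa_y=h\,\frac{(1-c_1)c_3}{c_2}.
$$

#### 3.1.2 Path strengths

Normalize $\operatorname{Var}(S)=\mathrm{Id}$, and let $e=Y-\mathbb E[Y\mid X]$, with covariance $\Sigma_{y|x}$. The *path strengths* are
$$
A=\operatorname{Var}(\mathbb E[S\mid X]),\qquad B=\operatorname{Var}(\mathbb E[S\mid e]).
$$
They satisfy $A,B\succeq0$ and $A+B\prec\mathrm{Id}$. With $\bar X=X\Sigma_x^{-1/2}$ and $\bar e=e\Sigma_{y|x}^{-1/2}$, we can write
$$
S=\bar XUA^{1/2}+\bar eVB^{1/2}+\xi(\mathrm{Id}-A-B)^{1/2}. \tag{1}
$$
Here $U$ and $V$ have orthonormal columns, and $\bar X,\bar e,\xi$ are independent standard Gaussian matrices. After an invertible change of manifest coordinates, $M=[S,M']$, where $M'$ is standard Gaussian and independent of $(X,Y,S)$.

By (1), the standardized indirect effect is
$$
\Theta:=\Sigma_x^{1/2}\,\mathrm{NIE}\,\Sigma_{y|x}^{-1/2}=UA^{1/2}(\mathrm{Id}-A)^{-1}B^{1/2}V^T. \tag{2}
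$$
Thus $\mathrm{NIE}=0$ exactly when $AB=0$, and $\nu:=\|\Theta\|_F$ depends only on $(A,B)$.

Let $\mathcal A_N(A,B)$ be the set of all laws admitting path strengths $(A,B)$. Let $\mathcal N_N(K_0)$ be the set of all laws with at most $K_0$ latent variables and $\mathrm{NIE}=0$.

#### 3.1.3 The mediating core

Set
$$
A_1=\sqrt{\kappa_x}\,A,\qquad A_2=\sqrt{\kappa_y}\,B,\qquad \mathcal K=A_1\otimes A_1+A_2\otimes A_2\succeq0 .
$$
The *mediating core* is the smallest subspace of $\mathbb R^K$ that is invariant under $A$ and $B$ and contains the ranges of $AB$ and $BA$. Its orthogonal complement is invariant, and $AB=0$ there. A star denotes restriction to the core. For $AB\ne0$, define
$$
\mathcal K_*=A_{1*}\otimes A_{1*}+A_{2*}\otimes A_{2*},\qquad \lambda=\|\mathcal K_*\|.
$$

This eigenvalue strictly exceeds the contribution of either path:
$$
\max(\|A_{1*}\|^2,\|A_{2*}\|^2)<\lambda. \tag{3}
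$$
Indeed, a leading unit eigenvector $x$ of $A_{1*}$ gives $\lambda\ge\|A_{1*}\|^2+(x^TA_2x)^2$. If the last term vanished, then $Bx=0$. The space $x^\perp$ would then be invariant and contain the ranges of $AB$ and $BA$. It would contain the core, and hence $x$, a contradiction. The argument for $A_{2*}$ is the same.

### 3.2 Cycle statistics

Let $P_1$, $P_1+P_2$ and $P_M$ be the orthogonal projections onto the column spaces of $X$, $[X,Y]$ and $M$. Put $P_3=\mathrm{Id}-P_1-P_2$ and
$$
D_1=\frac{P_1-c_1\mathrm{Id}}{\sqrt{c_1(1-c_1)}},\qquad D_2=\frac{c_3P_2-c_2P_3}{\sqrt{c_2c_3(1-c_1)}},\qquad p=\frac{P_M-\gamma\,\mathrm{Id}}{\sqrt{\gamma\bar\gamma}}.
$$
The matrices $\mathrm{Id},D_1,D_2$ are orthonormal for the normalized trace $N^{-1}\operatorname{tr}$.

For a word $w\in\{1,2\}^k$, define
$$
T_w=\operatorname{tr}(pD_{w_1}\cdots pD_{w_k})-t_w,\qquad A_w=A_{w_1}\cdots A_{w_k},\qquad \mu_w=\operatorname{tr}A_w .
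$$
The centering $t_w$ is the expectation of the trace when $P_M$ is replaced by an independent, uniformly distributed projection of rank $J$. It depends only on the dimensions.

For words of the same length $k$, let $n(w,w')$ count how many of the $2k$ rotations and reflections of a cycle send $w$ to $w'$. For different lengths, put $n(w,w')=0$.

**Proposition 1 (Law of the cycle statistics).** *Fix $K$ and finitely many words. On a suitable probability space,*
$$
T_w=T_w^0+\mu_w+o_P(1),
$$
*uniformly over laws with at most $K$ latent variables. The vector $(T_w^0)$ is independent of $M^TM$. Its law depends only on the dimensions and converges to the centered Gaussian law with covariance $n(w,w')$.*

The proof is in Web Appendix B. Call a word *mixed* if it uses both letters. For such a word, $A_w$ contains a factor $AB$ or $BA$. Hence $\mu_w=0$ throughout the composite null, however strong its latent variables are.

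### 3.3 Least favorable systems

Given path strengths $(A,B)$ of size $K\times K$, draw independent $\eta\in\mathbb R^{I\times K}$ and $\zeta\in\mathbb R^{L\times K}$ with densities proportional to
$$
\det(\mathrm{Id}+\eta^T\eta)^{-N/2}\qquad\text{and}\qquad\det(\mathrm{Id}+\zeta^T\zeta)^{-(N-I)/2}.
$$
These are proper for large $N$. Generate $X$ and $e$ independently, with
$$
\Sigma_x=(\mathrm{Id}+\eta\eta^T)^{-1},\qquad\Sigma_{y|x}=(\mathrm{Id}+\zeta\zeta^T)^{-1}.
$$
Put $\Gamma_x=\eta^T\Sigma_x\eta$ and $\Gamma_y=\zeta^T\Sigma_{y|x}\zeta$. With an independent uniform $J\times K$ orthonormal frame $O_0$ and independent standard Gaussian matrices $\xi$ and $G$, set
$$
\begin{aligned}
S&=X\eta\Gamma_x^{-1/2}A^{1/2}+e\zeta\Gamma_y^{-1/2}B^{1/2}+\xi(\mathrm{Id}-A-B)^{1/2},\\
M&=\sqrt{\bar\gamma}\,SO_0^T+G(\mathrm{Id}-O_0O_0^T),\qquad Y=X\beta^{\rm tot}+e .
\end{aligned}\tag{4}
$$
Almost every draw of the parameters gives a law in $\mathcal A_N(A,B)$.

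Give $\beta^{\rm tot}$ independent centered Gaussian entries. For fixed $N$, let their variance tend to infinity. Then $P_1Y$ can be replaced by $X$ times an independent copy of $\beta^{\rm tot}$, at vanishing cost in total variation, jointly with all the remaining variables. Neither NIE nor its standardization depends on $\beta^{\rm tot}$. For lower bounds with bounded loss, it therefore suffices to consider randomized procedures based on
$$
(Z,M),\qquad Z=(X,\tilde Y),\qquad\tilde Y=(\mathrm{Id}-P_1)Y.
$$

Let $\mathbb P$ denote the joint law of this construction. Let $\mathbb Q$ give $Z$ the same marginal law, with $M$ standard Gaussian and independent of $Z$. Apart from the dimensions, $\mathbb Q$ depends only on $K$.

**Proposition 2 (Information below the boundary).** *Suppose $\|\mathcal K\|<1$.*

*(a) For each $\epsilon>0$, there are events $\mathcal G$ with $\liminf\mathbb P(\mathcal G)\ge1-\epsilon$ such that the density $\Lambda$ of $\mathbb P(\mathcal G,\,(Z,M)\in\cdot)$ with respect to $\mathbb Q$ satisfies*
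$$
\limsup\mathbb E_{\mathbb Q}\Lambda^2\le\bar\gamma^{-K^2/2}\det(\mathrm{Id}-\mathcal K)^{-1/2}. \tag{5}
$$

*(b) Every unit vector $\hat s\in\mathbb R^N$ computed from $(Z,M)$ satisfies $\|\hat s^TS\|^2/N\to0$ in $\mathbb P$-probability.*

*(c) For every estimator of NIE based on $(Z,M)$, the loss*
$$
\ell=\|\Sigma_x^{1/2}(\widehat{\mathrm{NIE}}-\mathrm{NIE})\Sigma_{y|x}^{-1/2}\|_F^2
$$
*satisfies $\mathbb E_{\mathbb P}\min(\ell,\nu^2)\to\nu^2$.*

The proof is in Web Appendix C.

### 3.4 Detection

For $\alpha\in(0,1)$, the minimax power is
$$
\pi_N=\sup_\psi\Big\{\inf_{\mathcal A_N(A,B)}\mathbb E\psi\ :\ \sup_{\mathcal N_N(K_0)}\mathbb E\psi\le\alpha\Big\},
$$
where $\psi$ ranges over all randomized tests. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 1 (Exact minimax power).** *Assume Section 3.1.1. Fix $K\times K$ path strengths with $AB\neq0$, and fix $K_0\ge2K$. If $\lambda\ge1$, then $\pi_N\to1$. If $\lambda<1$, then*
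$$
\pi_N\to\Phi(\sigma-z_\alpha),\qquad
\sigma^2=\frac12\log\frac{\det(\mathrm{Id}-A_{1*}\otimes A_{1*})\,\det(\mathrm{Id}-A_{2*}\otimes A_{2*})}{\det(\mathrm{Id}-\mathcal K_*)} .
$$
*Moreover, there is one sequence of tests, not depending on $A$, $B$, $K$ or $K_0$, whose size tends to zero on every $\mathcal N_N(K_0)$ and whose power tends to one uniformly on every $\mathcal A_N(A,B)$ with $\lambda>1$.*

*Proof.*

**Summing the mixed words.** Since $(\operatorname{tr}A_w)^2=\operatorname{tr}(A_w\otimes A_w)$,
$$
\sum_{|w|=k}\mu_w^2=\operatorname{tr}\mathcal K^k. \tag{6}
$$
The means of mixed words depend only on the core. Therefore
$$
\sigma_m^2:=\sum_{\substack{w\text{ mixed}\\|w|\le m}}\frac{\mu_w^2}{2|w|}
=\sum_{k=1}^m\frac{\operatorname{tr}\mathcal K_*^k-\operatorname{tr}(A_{1*}\otimes A_{1*})^k-\operatorname{tr}(A_{2*}\otimes A_{2*})^k}{2k}.
$$
If $\lambda<1$, this increases to $\sigma^2$. If $\lambda\ge1$, then (3) shows that the $k$th term is at least $\lambda^k/(4k)$ for large $k$. Hence $\sigma_m\to\infty$.

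**Attainment.** For $m\ge2$, let
$$
\mathcal T_m=\sigma_m^{-1}\sum_{w\text{ mixed},\,|w|\le m}\frac{\mu_w}{2|w|}\,T_w,
$$
with coefficients computed from the alternative. Here $\sigma_m>0$ because $\operatorname{tr}AB>0$. The coefficients are invariant under rotations and reflections of $w$. By Proposition 1, $\mathcal T_m$ converges to $\mathcal N(0,1)$ uniformly under the null, and to $\mathcal N(\sigma_m,1)$ uniformly under the alternative.

For $\alpha'<\alpha$, rejection when $\mathcal T_m>z_{\alpha'}$ has level $\alpha$ for large $N$. Letting $m\to\infty$ and $\alpha'\uparrow\alpha$ gives the required lower bounds on $\liminf\pi_N$.

**Adaptation.** Enumerate the pairs $(A_1^j,A_2^j)$ of rational positive semidefinite matrices, of all sizes, that have nonzero product. Write $\mu_w^j$ for their word traces. For $k\ge2$, put
$$
\mathcal T_{jk}=\frac{\sum\mu_w^jT_w}{\{2k\sum(\mu_w^j)^2\}^{1/2}},
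$$
summing over mixed words of length $k$. Each statistic has limiting variance one, and limiting mean zero under the null.

Suppose $\lambda>1$, and take $\epsilon>0$ small. Choose a rational pair sufficiently close to $(A_{1*},A_{2*})$. The matrix $A_{1*}\otimes A_1^j+A_{2*}\otimes A_2^j$ is positive semidefinite, with norm close to $\lambda$. Expanding its powers and using (3) gives, for large $k$,
$$
\sum\mu_w^j\mu_w\ge\tfrac12(\lambda-\epsilon)^k,\qquad\sum(\mu_w^j)^2\le K^2(\lambda+\epsilon)^k.
$$
The limiting mean of $\mathcal T_{jk}$ thus grows exponentially in $k$.

Reject when $\max_{j,k\le m_N}\mathcal T_{jk}>m_N$. Let $m_N\to\infty$ so slowly that each normal approximation has Kolmogorov error at most $m_N^{-3}$, uniformly over latent dimensions at most $m_N$. This test has the stated size and power.

**Reduction to the core.** Now suppose $\lambda<1$. The path strengths outside the core have zero product. Realize them by a fixed-dimensional system with no indirect effect, and append that system independently under both hypotheses. It can be simulated by the statistician and does not change the limiting dimension ratios. We may therefore assume that the core is $\mathbb R^K$.

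**A least favorable null.** Apply construction (4) in latent dimension $2K$ to the two pairs
$$
\mathbb P_1:\ (A\oplus0,\ B\oplus0),\qquad\qquad\mathbb P_0:\ (A\oplus0,\ 0\oplus B).
$$
The first is a mixture over $\mathcal A_N(A,B)$. The second assigns the two paths to different latent variables, so it is a mixture over the null. Both satisfy the hypothesis of Proposition 2, with the same $\mathbb Q$. Write $\Lambda_j$ for their truncated densities and $v_j$ for their bounds in (5).

Under $\mathbb Q$, the variable $\log\det M^TM$ is a sum of independent logarithms of chi-squared variables. After centering, it is asymptotically normal with variance $-2\log\bar\gamma$. Under either $\mathbb P_j$, its law is shifted by exactly $2K\log\bar\gamma$, because $\det\operatorname{Var}(M)=\bar\gamma^{2K}$.

Let $\tau$ collect this variable and one $T_w$ from each rotation and reflection class of length at most $m$, all standardized under $\mathbb Q$. By Proposition 1, $\tau$ converges to $\mathcal N(0,\mathrm{Id})$ under $\mathbb Q$ and to $\mathcal N(\theta_j,\mathrm{Id})$ under $\mathbb P_j$. If $\mathcal K_j$ is the matrix $\mathcal K$ of the $j$th pair, then (6) gives
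$$
\|\theta_j\|^2=-\frac{(2K)^2}{2}\log\bar\gamma+\sum_{k\le m}\frac{\operatorname{tr}\mathcal K_j^k}{2k}\ \uparrow\ \log v_j .
$$
The two means differ only on mixed words, so $\|\theta_1-\theta_0\|=\sigma_m$.

**The cycles exhaust the information.** Let $f_j=\min\{u,\exp(\theta_j^T\tau-\|\theta_j\|^2/2)\}$. Then
$$
\mathbb E_{\mathbb Q}(\Lambda_j-f_j)^2=\mathbb E_{\mathbb Q}\Lambda_j^2-2\,\mathbb E_{\mathbb P_j}[1_{\mathcal G}f_j]+\mathbb E_{\mathbb Q}f_j^2 .
$$
Let $N\to\infty$, then $\epsilon\to0$, then $u\to\infty$. The upper limit is at most $v_j-\exp(\|\theta_j\|^2)$, which vanishes as $m\to\infty$. In this order of limits, every test $\psi$ and every fixed $q>0$ satisfy
$$
\mathbb E_{\mathbb P_1}\psi-q\,\mathbb E_{\mathbb P_0}\psi\le\mathbb E_{\mathbb Q}(f_1-qf_0)_++o(1).
$$
Take $q=\exp(\sigma z_\alpha-\sigma^2/2)$. The right side tends to its value for two Gaussian shifts at distance $\sigma$, namely $\Phi(\sigma-z_\alpha)-q\alpha$. A level-$\alpha$ test therefore has limiting power at most $\Phi(\sigma-z_\alpha)$. ∎

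The restriction $K_0\ge2K$ is needed only for the exact value of the power. Since $\mathbb Q$ is itself a mixture of null laws, (5) and the Cauchy–Schwarz inequality exclude consistent testing when $\lambda<1$ for every $K_0\ge K$.

### 3.5 Effect recovery

With the loss $\ell$ of Proposition 2, define the relative minimax risk
$$
r_N=\nu^{-2}\inf_{\widehat{\mathrm{NIE}}}\ \sup_{\mathcal A_N(A,B)}\mathbb E\,\ell .
$$
The estimator that always returns zero has relative risk one.

**Theorem 2 (Recovery threshold).** *Assume Section 3.1.1 and fix path strengths with $AB\ne0$. If $\lambda<1$, then $r_N\to1$. If $\lambda>1$, then $\limsup r_N<1$. In the latter case, the improvement is achieved by a polynomial-time estimator that depends on $(A,B)$. The same construction gives a unit vector $\hat s$ with $\liminf\mathbb E\|\hat s^TS\|^2/N>0$.*

*Proof.*

**Below the boundary.** Reduce to the core as before. The covariances of the combined system are block diagonal, so restricting an estimate to the core system cannot increase its loss. Proposition 2(c) gives the claim.

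**Choosing the words.** Suppose $\lambda>1$. Put
$$
C=B(\mathrm{Id}-A)^{-1}A,\qquad g_w=\operatorname{tr}(CA_w),\qquad d_k^2=\sum_{|w|=k}g_w^2.
$$
The unital algebra generated by $A$ and $B$ is closed under transposition. Each of its two-sided ideals is therefore generated by a central orthogonal projection. The ideal generated by $C$ equals that generated by $BA$, and its projection is the projection $P_*$ onto the core. Thus $P_*=\sum_l b_lA_{u_l}CA_{v_l}$ for finitely many scalars $b_l$ and possibly empty words $u_l,v_l$. By (6) and the triangle inequality,
$$
\lambda^{k/2}\le\Big\{\sum_{|w|=k}(\operatorname{tr}P_*A_w)^2\Big\}^{1/2}\le\sum_l|b_l|\,d_{k+|u_l|+|v_l|}.
$$
Consequently $d_k/(k+1)$ is unbounded.

**The estimator.** For a fixed $k$ to be chosen, let
$$
W_w=pD_{w_1}p\cdots D_{w_k}p,\qquad \Pi=P_1\Big(\sum_{|w|=k}g_wW_w\Big)P_2.
$$
Let $\hat\Pi$ be the truncated singular value decomposition of $\Pi$ of rank at most $r=2^{k+1}K(k+1)$. Both matrices have bounded norm, and $\hat\Pi=P_1\hat\Pi P_2$. For a constant $t>0$, define
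$$
\widehat{\mathrm{NIE}}=t\,(X^TX)^{-1}X^T\hat\Pi Y.
$$
Its standardized version is $t\hat\Theta$, where $\hat\Theta=(\bar X^T\bar X)^{-1}\bar X^T\hat\Pi\bar e$. By (1), its risk is constant on $\mathcal A_N(A,B)$. The standard moment bounds for extreme singular values of rectangular Gaussian matrices show that $\mathbb E\|\hat\Theta\|_F^2$ is bounded.

**Removing the noise.** Write $s=S(S^TS)^{-1/2}$. Web Appendix B shows that $s^TP_is\to E_i\succ0$ and
$$
s^TP_1W_wP_2s\to\sqrt h\,E_1A_wE_2 \tag{7}
$$
in probability. It also couples $p$ to a version $p_0$ built from a uniform projection, with $\operatorname{rank}(p-p_0)\le2K$. Replacing $p$ by $p_0$ changes $\Pi$ by rank at most $r$. Fact 2 of Web Appendix A therefore gives
$$
\|\Pi-\hat\Pi\|\le C_0(k+1)d_k+o_P(1), \tag{8}
$$
with $C_0$ independent of $k$.

**Correlation with the effect.** Put $\tilde U=\sqrt N\,\bar X(\bar X^T\bar X)^{-1}U$ and $\tilde V=P_2\bar eV/\sqrt N$. These have bounded norm in probability, and $U^T\hat\Theta V=\tilde U^T\hat\Pi\tilde V$. From (1) and $P_2\bar e=(\mathrm{Id}-P_1)\bar e$,
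$$
s^T\tilde U\to A^{1/2},\qquad s^T\tilde V\to(1-c_1)B^{1/2}.
$$

Condition on $(S,P_1,P_2,P_M)$, which determines $\hat\Pi$. The law of $(\bar X,\bar e,S)$ is invariant under rotations of $\mathbb R^N$, and $P_M$ is independent of $(\bar X,\bar e)$ given $S$. Hence the component of $\tilde U$ orthogonal to $P_1s$ is rotationally invariant in a space of dimension $I-K$. Its inner products with the at most $r$ singular vectors of $\hat\Pi$ vanish in probability. The same holds for the component of $\tilde V$ orthogonal to $P_2s$.

We may thus replace $\tilde U$ by $P_1sE_1^{-1}A^{1/2}$ and $\tilde V$ by $(1-c_1)P_2sE_2^{-1}B^{1/2}$. Using (2), (7) and (8),
$$
\begin{aligned}
\langle\hat\Theta,\Theta\rangle&=(1-c_1)\operatorname{tr}\big(CE_1^{-1}s^T\hat\Pi sE_2^{-1}\big)+o_P(1)\\
&\ge(1-c_1)\big\{\sqrt h\,d_k^2-C_1(k+1)d_k\big\}-o_P(1),
\end{aligned}
$$
with $C_1$ independent of $k$. Choose $k$ to make the braces positive. Uniform integrability gives $\liminf\mathbb E\langle\hat\Theta,\Theta\rangle>0$, so a small fixed $t$ gives $\limsup\mathbb E\|t\hat\Theta-\Theta\|_F^2<\nu^2$.

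The last display also bounds $\|s^T\hat\Pi s\|$ away from zero with probability tending to one. A randomly chosen left singular vector of $\hat\Pi$ with nonzero singular value therefore serves as $\hat s$. ∎

## 4. Results

### 4.1 Baselines

Let
$$
\kappa=h\,\frac{c_3}{c_1+c_2}=\big(\kappa_x^{-1}+\kappa_y^{-1}\big)^{-1}.
$$

**Corollary 1 (Limits of joint and stepwise scores).** *Assume Section 3.1.1. If $\kappa\|A+B\|^2<1$, every unit vector $\hat s$ computed from $(P_M,P_1+P_2)$ satisfies $\|\hat s^TS\|^2/N\to0$ in probability, uniformly on $\mathcal A_N(A,B)$. When $I+J+L<N$, this includes the canonical variates that span the unpenalized LaMe scores. The same conclusion holds for vectors computed from $(P_M,P_1)$ if $\kappa_x\|A\|^2<1$.*

*Proof.* Regard $[X,Y]$ as the exposures of a new system, and give it a small proportion of independent noise outcomes. Its path strengths are $(A+B,0)$, and its matrix $\mathcal K$ is $\kappa(A+B)\otimes(A+B)$. Apply Proposition 2(b). The joint law of $(S,P_M,P_1+P_2)$ depends only on $A+B$ and the dimensions, so the conclusion holds for every law in the class. For the second claim, use $X$ alone. ∎

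Proposition 2(a), applied to the same new system, also settles the two-block problem. Below the classical canonical correlation threshold, no test of independence is consistent uniformly over unknown covariances. The improvement obtained by Du et al. (2026) thus requires information about those covariances.

### 4.2 One latent mediator

Let $K=1$, $A=a>0$ and $B=b>0$. The boundaries are as follows.

| Procedure | No correlation with the mediator when |
|---|---|
| Every procedure, in the worst case | $\kappa_xa^2+\kappa_yb^2<1$ |
| Joint maximum likelihood | $\kappa(a+b)^2<1$ |
| Canonical variate of $M$ and $X$ | $\kappa_xa^2<1$ |

The first boundary is attained by Theorem 2. By the Cauchy–Schwarz inequality,
$$
\kappa(a+b)^2\le\kappa_xa^2+\kappa_yb^2,
$$
with equality only when $\kappa_xa=\kappa_yb$. Joint likelihood pools exposures and outcomes into one block, and so ignores the different amounts of sampling noise that they contribute.

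For example, take $c_1=0.3$, $c_2=0.01$, $\gamma=0.5$ and $a=b$. The formulas put the optimal boundary at $a\approx0.141$. The likelihood score remains uninformative up to $a\approx0.335$.

Joint estimation need not improve on stepwise estimation either. When $c_1+c_2+\gamma<1$, the stepwise variate is informative above its boundary (Bykhovskaya and Gorin, 2023). Since $\kappa<\kappa_x$, there are values of $a$ and small values of $b$ for which it succeeds and joint likelihood fails.

### 4.3 Few outcomes or more manifest variables than observations

**Corollary 2.** *Fix path strengths with $AB\ne0$, and fix $K_0\ge2K$.*

*(a) Suppose $I/N\to c_1\in(0,1)$, $J/N\to\gamma\in(0,1)$ and $\operatorname{rank}B\le L=o(N)$. Then $\pi_N\to1$ and $\limsup r_N<1$. Nevertheless, the first conclusion of Corollary 1 holds whenever $\kappa_x\|A+B\|^2<1$.*

*(b) Suppose $c_1,c_2,c_3>0$ and $\liminf J/N\ge1$. Then $\pi_N\to\alpha$ and $r_N\to1$.*

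*Proof.* For (a), append independent noise outcomes until their proportion is a small constant $c_2$. The path strengths are unchanged, and $\lambda\ge\kappa_y\|B_*\|^2>1$ for small $c_2$. Apply Theorems 1 and 2, and discard the added columns of the estimate. The proof of Corollary 1 uses only the limit of $(I+L)/N$, which now gives $\kappa=\kappa_x$.

For (b), fix $\gamma<1$. A procedure for $J$ manifest variables gives one for $\lfloor\gamma N\rfloor$ variables by appending independent noise. The lower bounds of Theorems 1 and 2 therefore apply. As $\gamma\uparrow1$, both $\lambda$ and $\sigma$ tend to zero. ∎

## 5. Conclusion

In Gaussian latent mediation with unrestricted covariances and proportional dimensions, one eigenvalue determines whether an indirect effect can be detected. Mixed cycle statistics cancel all non-mediating structure and approach the exact minimax power. Combining the two paths strictly increases the eigenvalue, as (3) shows, but joint likelihood generally does not realize the full gain.

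We have not determined the exact estimation risk above the boundary, or the estimation limit at $\lambda=1$. The results are asymptotic, and the required word length grows near the boundary. Finite-sample calibration, non-Gaussian data and a growing latent dimension remain open.

## References

Anderson, T. W. (1951). Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Ann. Math. Statist.* 22, 327–351.

Banerjee, D. and Ma, Z. (2018). Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567.

Bao, Z., Hu, J., Pan, G. and Zhou, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. *Ann. Statist.* 47, 612–640.

Bykhovskaya, A. and Gorin, V. (2023). High-dimensional canonical correlation analysis. arXiv:2306.16393.

Collins, B. and Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264, 773–795.

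Derkach, A., Pfeiffer, R. M., Chen, T.-H. and Sampson, J. N. (2019). High dimensional mediation analysis with latent variables. *Biometrics* 75, 745–756.

Du, H., Hu, H. and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

Dykema, K., Haagerup, U. and Rørdam, M. (1997). The stable rank of some free product C\*-algebras. *Duke Math. J.* 90, 95–121.

Eaton, M. L. (1989). *Group Invariance Applications in Statistics.* Institute of Mathematical Statistics.

Fan, Z., Sun, Y. and Wang, Z. (2021). Principal components in linear mixed models with general bulk. *Ann. Statist.* 49, 1489–1513.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* 4, 369–405.

Johnstone, I. M. and Onatski, A. (2020). Testing in high-dimensional spiked models. *Ann. Statist.* 48, 1231–1254.

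Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Ann. Math. Statist.* 36, 747–770.

Lahiry, S., Mukherjee, R. and Sur, P. (2026). Inference in high-dimensional linear mediation models. arXiv:2611.25864.

Lin, Y., Guo, Z., Sun, B. and Lin, Z. (2023). Testing high-dimensional mediation effect with arbitrary exposure-mediator coefficients. arXiv:2310.05539.

Mingo, J. A. and Popa, M. (2013). Real second order freeness and Haar orthogonal matrices. *J. Math. Phys.* 54, 051701.

Nguyen, T. D., Tran, T. K., Truong, C. K., Can, D.-C., Nguyen, B. T. and Chén, O. Y. (2026). High-dimensional many-to-many-to-many mediation analysis. arXiv:2604.02886.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46, 2416–2451.

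Pisier, G. and Xu, Q. (2003). Non-commutative $L^p$-spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 2. North-Holland.

Poux-Médard, G., Kamary, K., De Castro, Y. and Viallon, V. (2026). LaMe: a joint latent mediation framework for high-dimensional systems. arXiv:2611.18180.

Shlyakhtenko, D. (2018). Free probability of type-B and asymptotics of finite-rank perturbations of random matrices. *Indiana Univ. Math. J.* 67, 971–991.

Yang, X., Sen, S. and Lu, Y. M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

## Web Appendix A. Published results used

Fix $P_1,P_2,P_3$. Let $P_0$ be a uniformly distributed projection of rank $J$, and put $p_0=(P_0-\gamma\,\mathrm{Id})/\sqrt{\gamma\bar\gamma}$.

**Fact 1 (First- and second-order freeness).** The normalized trace of any nonempty product alternating between $p_0$ and elements of $\{D_1,D_2\}$ tends to zero in probability (Collins and Śniady, 2006).

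The centered, unnormalized traces of cyclically alternating products are jointly asymptotically Gaussian (Mingo and Popa, 2013). Their limiting covariance is zero for different lengths. For equal lengths, it is the sum, over all rotations and reflections matching the two cycles, of the product of the normalized inner products of matched factors. For our orthonormal factors, this is $n(w,w')$.

**Fact 2 (Norms of alternating sums).** For fixed $k$ and real coefficients $g_w$,
$$
\Big\|\sum_{|w|=k}g_w\,p_0D_{w_1}p_0\cdots D_{w_k}p_0\Big\|\le C_0(k+1)\Big(\sum g_w^2\Big)^{1/2}+o_P(1),
$$
where $C_0$ depends only on the limiting ratios.

This combines two results. First, a Gaussian orthogonal ensemble matrix is strongly asymptotically free from a strongly convergent deterministic family, meaning that norms of polynomials converge as well as traces (Fan et al., 2021). Take an $N\times J$ off-diagonal block $G$ of such a matrix. With probability tending to one, its range projection $P_0$ is a fixed continuous function of the normalized $GG^T$, because $\gamma<1$ gives a spectral gap at zero. The norm above therefore converges to the norm in the reduced free product.

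Second, in a reduced free product, a linear combination of alternating words of length $d$ in a fixed finite orthonormal set of centered letters has norm at most $C(2d+1)$ times the Euclidean norm of its coefficients. The constant depends only on the letters (Dykema et al., 1997, Section 3).

**Fact 3 (Overlaps of frames).** Put $\varphi(Q)=-\log\det(\mathrm{Id}-QQ^T)$. For independent uniform orthonormal $d$-frames $O,O'$ in $\mathbb R^n$, with $n\ge2d$, the matrix $Q=O^TO'$ has density proportional to $\exp\{-(n-2d-1)\varphi(Q)/2\}$ on $\|Q\|<1$ (Eaton, 1989, Chapter 7). For fixed $d$, it follows by Laplace's method that $\sqrt n\,Q$ converges to a standard Gaussian matrix, and that
$$
\mathbb E\exp\{\rho\,n\varphi(Q)/2\}\to(1-\rho)^{-d^2/2}\qquad(0\le\rho<1).
$$

**Fact 4 (Interpolation).** Consider a linear map between finite-dimensional complex matrix algebras with faithful traces. If its $L_\infty$ norm is at most one and its squared $L_2$ norm is at most $b$, then its $L_q$ norm is at most $b^{1/q}$ for $q\ge2$ (Pisier and Xu, 2003).

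## Web Appendix B. Proof of Proposition 1 and of (7)

**Decomposition of the mediator.** In (1), the first term lies in the range of $P_1$, and the other two are independent of $X$. The first two terms are annihilated by $P_3$, and the third is independent of $(X,Y)$. The law of large numbers gives $s^TP_is=E_i+o_P(1)$, uniformly in $(A,B)$, where
$$
E_1=A+c_1(\mathrm{Id}-A),\qquad E_2=c_2(\mathrm{Id}-A)+c_3B,\qquad E_3=c_3(\mathrm{Id}-A-B).
$$
Substitution in the definitions of $D_1$ and $D_2$, followed by Parseval's identity for the basis $(\mathrm{Id},D_1,D_2)$, yields
$$
\sqrt h\,s^TD_js=A_j+o_P(1),\qquad \mathcal E:=\sum_{i=1}^3\frac{E_i\otimes E_i}{c_i}=\mathrm{Id}+\frac{\mathcal K}{h}. \tag{9}
$$

**Coupling.** Given $(X,Y,S)$, the law of $M$ is invariant under rotations of $\mathbb R^N$ that fix $S$. These rotations preserve $M^TM$. Given also $M^TM$, the range of $P_M$ is therefore uniform among the $J$-dimensional subspaces containing $S$. We may take $P_0$ independent of $(X,Y,S,M^TM)$ and write
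$$
P_M=P_0-P_0s(s^TP_0s)^{-1}s^TP_0+ss^T.
$$
Indeed, the first two terms project onto $\operatorname{range}(P_0)\cap s^\perp$, which is uniform in $s^\perp$. Thus $\operatorname{rank}(p-p_0)\le2K$. Since $s^TP_0s\to\gamma\,\mathrm{Id}$,
$$
p=p_0+\sqrt h\,ss^T-p_0ss^T-ss^Tp_0-\sqrt h\,p_0ss^Tp_0+o_P(1), \tag{10}
$$
with the error measured in nuclear norm.

**Vanishing terms.** Let $W$ be an alternating product that starts and ends with $p_0$, possibly $p_0$ itself. Its law is invariant under conjugation by rotations preserving the ranges of $P_1,P_2,P_3$. For bounded vectors $x,y$ determined by $(X,Y,S)$, concentration of quadratic forms on spheres gives
$$
x^TWy=\sum_i(x^TP_iy)\frac{\operatorname{tr}(P_iW)}{\operatorname{tr}P_i}+o_P(1)=o_P(1). \tag{11}
$$
The second equality is Fact 1, since each $P_i$ is a combination of $\mathrm{Id},D_1,D_2$.

**Expansion.** Insert (10) in the trace defining $T_w$. The term containing no $ss^T$, minus $t_w$, defines $T_w^0$. Every other term is the trace of a product of $K\times K$ matrices $s^T(\cdots)s$, each enclosing an alternating word. By (11), such a matrix vanishes in probability if its word contains $p_0$.

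The only surviving term therefore selects $\sqrt h\,ss^T$ at every position. By (9), it equals $\mu_w+o_P(1)$. Fact 1 gives the limit law of $(T_w^0)$, and all errors are uniform for bounded $K$. This proves Proposition 1.

The same expansion applies to $s^TP_1W_wP_2s$. Now the term containing no $ss^T$ also vanishes by (11). The surviving term converges to $\sqrt h\,E_1A_wE_2$, which proves (7). ∎

## Web Appendix C. Proof of Proposition 2

### C.1 The mediator given the exposures and outcomes

The joint density of $(\eta,X)$ is proportional to $\exp(-\|X\|_F^2/2-\|X\eta\|_F^2/2)$. Given $X$, the columns of $X\eta$ are thus independent $\mathcal N(0,P_1)$. The same calculation in the $N-I$ residual dimensions shows that, given $Z$, the columns of $\tilde Y\zeta$ are independent $\mathcal N(0,P_2)$, independently of $\eta$.

Given $\eta$, the rows of $X\eta$ are independent with covariance $\Gamma_x\preceq\mathrm{Id}$. Comparing the two descriptions of its Gram matrix, and doing the same for $\tilde Y\zeta$, gives
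$$
\Gamma_x\to c_1\mathrm{Id},\qquad\Gamma_y\to\frac{c_2}{1-c_1}\mathrm{Id}
$$
in probability. Consequently $\eta^T\eta\to\{c_1/(1-c_1)\}\mathrm{Id}$ and $\zeta^T\zeta\to(c_2/c_3)\mathrm{Id}$.

Given $Z$, the matrices
$$
G_1=[X\eta,\ P_1e\zeta\Gamma_y^{-1/2},\ P_1\xi],\qquad G_2=[\tilde Y\zeta,\ P_2\xi],\qquad G_3=P_3\xi
$$
are independent, and $G_i$ has independent $\mathcal N(0,P_i)$ columns. For the middle block of $G_1$, this holds even conditionally on $(Z,\eta,\zeta)$, because $P_1e$ is independent of $\tilde Y$ given $(X,\zeta)$.

The polar factors $O_i$ of the $G_i$ are therefore conditionally independent uniform frames in the three ranges. Equation (4) gives
$$
S/\sqrt N=\sum_{i=1}^3O_iF_i,
$$
where the fixed-size matrices $F_i$ converge in probability to deterministic $\bar F_i$ with $\bar F_i^T\bar F_i=E_i$. We do not need the $F_i$ to be independent of the frames.

Let $H=S^TS/N=\sum_iF_i^TF_i$. Define $\mathcal G$ by
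$$
\|H-\mathrm{Id}\|\le t/\sqrt N,\qquad\max_i\|F_i-\bar F_i\|\le\delta,\qquad\|\eta\|+\|\zeta\|\le t,
$$
where $\delta>0$ is a small constant. Marginally, $S$ is standard Gaussian, so $\liminf\mathbb P(\mathcal G)\ge1-\epsilon$ for large $t$.

### C.2 The second moment

Let primes denote a second copy of all the unobserved variables, conditionally independent given $Z$. Put
$$
Q_i=O_i^TO_i'\quad(0\le i\le3),\qquad R=\frac{S^TS'}N=\sum_{i=1}^3F_i^TQ_iF_i',
$$
$$
\Sigma_0=\begin{pmatrix}\mathrm{Id}&Q_0\\Q_0^T&\mathrm{Id}\end{pmatrix},\qquad\hat\Sigma=\begin{pmatrix}H&R\\R^T&H'\end{pmatrix}.
$$
The four matrices $Q_i$ are independent. For a standard Gaussian $M$ and fixed $O_0,O_0'$, the rows of $[MO_0,MO_0']$ have covariance $\Sigma_0$. Their density relative to the standard Gaussian law, evaluated at $\sqrt{\bar\gamma}\,[S,S']$, is
$$
\mathcal M=\exp\Big[\frac N2\big\{\varphi(Q_0)-\bar\gamma\operatorname{tr}\big((\Sigma_0^{-1}-\mathrm{Id})\hat\Sigma\big)\big\}\Big]. \tag{12}
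$$

Let $\Omega$ be a scalar or matrix function of $(X,e,\xi,\eta,\zeta)$ whose Frobenius norm is bounded on $\mathcal G$. Given $Z$, the measure $\mathbb E[1_{\mathcal G}\Omega;\sqrt{\bar\gamma}S\in\cdot\mid Z]$ has a density $f_\Omega$ relative to the standard Gaussian law, because $A+B\prec\mathrm{Id}$. By (4), the density of $\mathbb E[1_{\mathcal G}\Omega;(Z,M)\in\cdot]$ relative to $\mathbb Q$ is $\Lambda_\Omega=\mathbb E_{O_0}f_\Omega(MO_0)$. Squaring and integrating gives
$$
\mathbb E_{\mathbb Q}\|\Lambda_\Omega\|_F^2=\mathbb E\big[1_{\mathcal G}1_{\mathcal G'}\langle\Omega,\Omega'\rangle\mathcal M\big]. \tag{13}
$$
The choice $\Omega=1$ gives $\Lambda$.

### C.3 Uniform integrability

We show that $1_{\mathcal G}1_{\mathcal G'}\mathcal M$ is bounded in $L_q$ for some $q>1$. Work on $\mathcal G\cap\mathcal G'$.

**Contraction of overlaps.** Put $\tilde F_i=F_iH^{-1/2}$ and
$$
\tilde R=H^{-1/2}RH'^{-1/2}=\sum_{i=1}^3\tilde F_i^TQ_i\tilde F_i'.
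$$
Hold the $\tilde F_i,\tilde F_i'$ fixed, and regard this as a linear map of $(Q_1,Q_2,Q_3)$. Give its domain the trace $\sum_ic_i\operatorname{tr}Q_i$. The stacked matrices $(\tilde F_i)$ and $(\tilde F_i')$ are isometries, so the $L_\infty$ norm of the map is at most one. Composing the map with its adjoint shows that its squared $L_2$ norm is
$$
\Big\|\sum_i(\tilde F_i^T\tilde F_i)\otimes(\tilde F_i'^T\tilde F_i')/c_i\Big\|.
$$
By (9), $\bar\gamma\|\mathcal E\|=\bar\gamma+\gamma\|\mathcal K\|<1$. For small $\delta$ and large $N$, the displayed norm is therefore at most a constant $b$ with $\bar\gamma b<1$. Fact 4 gives, for every integer $m\ge1$,
$$
\operatorname{tr}(\tilde R\tilde R^T)^m\le b\sum_ic_i\operatorname{tr}(Q_iQ_i^T)^m.
$$
Dividing by $m$ and summing,
$$
\varphi(\tilde R)\le b\sum_{i=1}^3c_i\varphi(Q_i). \tag{14}
$$

**Bounding the kernel.** For positive definite $2K\times2K$ matrices, let
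$$
d(\Sigma,\Sigma')=\operatorname{tr}(\Sigma'^{-1}\Sigma)-\log\det(\Sigma'^{-1}\Sigma)-2K\ge0.
$$
Put $\Delta=d(\hat\Sigma,\Sigma_0)$ and $\Delta_0=d(\hat\Sigma,\mathrm{Id})$. Since $\log\det\Sigma_0=-\varphi(Q_0)$, equation (12) and the definition of $\mathcal G$ give
$$
\frac2N\log\mathcal M=\gamma\varphi(Q_0)-\bar\gamma\Delta+\bar\gamma\Delta_0,\qquad\Delta_0=\varphi(\tilde R)+O(t^2/N). \tag{15}
$$

There is a constant $C_K$ such that
$$
\varphi(Q_0)\le C_K(\Delta+\Delta_0). \tag{16}
$$
If $\Delta+\Delta_0$ is below a small constant, then $\|\hat\Sigma-\mathrm{Id}\|_F^2=O(\Delta_0)$ and $\|\Sigma_0-\hat\Sigma\|_F^2=O(\Delta)$, which imply (16). Otherwise, apply $|\log x|\le(x-1-\log x)+1$ to the eigenvalues of $\Sigma_0^{-1}\hat\Sigma$ and $\hat\Sigma$. This gives $\varphi(Q_0)\le\Delta+\Delta_0+4K$, and again (16).

For $0<u\le\bar\gamma/C_K$, equations (15) and (16) imply
$$
\frac2N\log\mathcal M\le(\gamma-u)\varphi(Q_0)+(\bar\gamma+C_Ku)\Delta_0.
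$$
Choose $u$ so small that $(\bar\gamma+C_Ku)b<1$. By (14), there is $\rho<1$ with
$$
1_{\mathcal G}1_{\mathcal G'}\mathcal M\le C_t\exp\Big[\frac\rho2\Big\{J\varphi(Q_0)+\sum_{i=1}^3Nc_i\varphi(Q_i)\Big\}\Big].
$$
By independence and Fact 3, the right side is bounded in $L_q$ for $1<q<1/\rho$.

### C.4 Limits

**Part (a).** By Fact 3, $(\sqrt J\operatorname{vec}Q_0,\sqrt N\operatorname{vec}R)$ converges to a pair $(x,y)$ of independent centered Gaussian vectors with covariances $\mathrm{Id}$ and $\mathcal E$. Expanding (12),
$$
\log\mathcal M=\tfrac N2(1-2\bar\gamma)\|Q_0\|_F^2+N\bar\gamma\langle Q_0,R\rangle+o_P(1).
$$
Uniform integrability, (13) and (9) now give
$$
\begin{aligned}
\limsup\mathbb E_{\mathbb Q}\Lambda^2&\le\mathbb E\exp\Big\{\frac{1-2\bar\gamma}{2\gamma}\|x\|^2+\frac{\bar\gamma}{\sqrt\gamma}\,x^Ty\Big\}\\
&=\det\Big\{\mathrm{Id}-\frac{(1-2\bar\gamma)\mathrm{Id}+\bar\gamma^2\mathcal E}{\gamma}\Big\}^{-1/2}
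=\det\{\bar\gamma(\mathrm{Id}-\mathcal K)\}^{-1/2}.
\end{aligned}
$$
This is (5).

**Part (b).** Suppose $\langle\Omega,\Omega'\rangle\to0$ in probability. By uniform integrability, (13) tends to zero. For every $\Psi$ computed from the data with $\|\Psi\|_F\le1$,
$$
\big|\mathbb E_{\mathbb P}[1_{\mathcal G}\langle\Psi,\Omega\rangle]\big|\le\big(\mathbb E_{\mathbb Q}\|\Lambda_\Omega\|_F^2\big)^{1/2}\to0. \tag{17}
$$
Take $\Omega=SS^T/N$ and $\Psi=\hat s\hat s^T$. Here $\langle\Omega,\Omega'\rangle=\|R\|_F^2\to0$. Letting $\epsilon\to0$ proves (b).

**Part (c).** Let $\Xi=\Sigma_x\,\mathrm{NIE}\,\Sigma_{y|x}^{-1}$. It is bounded on $\mathcal G$, and its columns lie in the range of $\eta$. Given $Z$, the columns of $\eta$ and $\eta'$ are independent $\mathcal N(0,(X^TX)^{-1})$. Each entry of $\eta^T\eta'$ thus has conditional mean zero and variance $\operatorname{tr}(X^TX)^{-2}=O_P(1/N)$. Since $\eta^T\eta$ has a positive definite limit, $\langle\Xi,\Xi'\rangle\to0$ in probability.

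Write $\widehat{\mathrm{NIE}}=z\Psi_0$, with $z\ge0$ and $\|\Psi_0\|_F=1$. On $\mathcal G$, we have $\Sigma_x\succeq c\,\mathrm{Id}$ for a constant $c>0$, and $\Sigma_{y|x}\preceq\mathrm{Id}$. Hence
$$
\ell\ge\nu^2-2z\langle\Psi_0,\Xi\rangle+cz^2\ge\nu^2-c^{-1}\langle\Psi_0,\Xi\rangle^2.
$$
Apply (17) with $\Omega=\Xi\otimes\Xi$ and $\Psi=\Psi_0\otimes\Psi_0$. This gives $\liminf\mathbb E_{\mathbb P}\min(\ell,\nu^2)\ge(1-\epsilon)\nu^2$. Letting $\epsilon\to0$ completes the proof. ∎
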